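\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}
\title{\bfseries A short proof of quasi-consensus under noise-based opinion control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Chen, Yu and Chen found that nondegenerate zero-mean i.i.d.\ noise, applied to any nonempty set of agents, almost surely brings the Hegselmann--Krause model on $[0,1]$ to quasi-consensus in finite time. The noise must be bounded by the confidence threshold $\epsilon$ if one agent is controlled, and by $\epsilon/2$ if several are. We give a short, self-contained proof. It pushes all controlled agents in a common direction and measures progress by the smallest opinion alone. We also prove the converse: quasi-consensus almost surely fails if the noise can exceed these bounds in both directions. The converse requires $\epsilon<1$ and at least two agents, and is false otherwise.
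\end{abstract}

\section{Introduction}
In the Hegselmann--Krause (HK) model \cite{HK}, each agent repeatedly adopts the average of the opinions within distance $\epsilon$ of its own. The population often freezes into separate clusters, and noise can prevent this. Su, Chen and Hong \cite{SCH} proved that noise of strength at most $\epsilon/2$ on \emph{every} agent leads to quasi-consensus. Su, Chen and Yu \cite{SCY} treated a single noisy agent, with clustered initial opinions and noise of strength at most $\epsilon/(2n)$, where $n$ is the number of agents.

The general theorem, for any set of controlled agents and any initial state, is due to Su, Chen, Yu and Chen \cite{SCYC}. (Our numbering and comments refer to the arXiv version. We know of no later simplification.) The difficulty is that the extreme agents may be out of reach of the noise. Their proof squeezes the opinions from both ends. It uses one lemma for graphs that stay connected, another for merging two clusters, and the finite-time convergence of the noise-free model \cite{BHT}. These enter an induction whose cases depend on which subgroups are controlled and which settles first. It is written out only for two or more controlled agents.

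In this paper we work at one end only. We push all controlled agents upward, so that the agents left at the bottom are uncontrolled. If these are cut off from the others, we gather the others by induction and lower them until contact is made. Two more upward pushes then raise the smallest opinion by a fixed amount. No clusters have to be merged, the graph need not stay connected, and no convergence theorem is needed. The same argument covers one controlled agent and several, including the critical noise strength.

Several ideas are borrowed. Replacing noise by a control protocol is due to Chen \cite{Chen}; see also the robust reachability of \cite{CSDH}. An induction on $n$ that confines the opinions is used in \cite{SCYC}, and one cluster travels to meet the next in \cite{SCY,SCYC}. Our Lemma \ref{lift} is a variant of the two-step advance of the leftmost agent in Bhattacharyya, Braverman, Chazelle and Nguyen \cite[Lemma 3.2]{BBCN}, which also has a counterpart in the appendix of \cite{SCYC}. Our contribution is the one-sided protocol that combines them, together with a complete proof of the converse. No outside result is used.

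Section \ref{model} fixes the notation and Section \ref{results} contains the theorems and all proofs. Section \ref{examples} gives three small examples, and Section \ref{conclusions} concludes.

\section{Definitions and model}\label{model}
Let $\cV=\{1,\dots,n\}$ be the set of agents, $\cS\subset\cV$ a nonempty set of \emph{controlled} agents, and $\epsilon\in(0,1]$. Agent $i$ holds an opinion $x_i(t)\in[0,1]$. Agents $i,j$ are \emph{neighbors}, or are joined by an \emph{edge}, if $|x_i(t)-x_j(t)|\le\epsilon$. In particular, every agent is its own neighbor. Write $\tx_i(t)$ for the average opinion of the neighbors of $i$. The dynamics is
\begin{equation}\label{HK}
x_i(t+1)=\begin{cases}
\Pi\big(\tx_i(t)+\xi_i(t+1)\big), & i\in\cS,\\
\tx_i(t), & i\notin\cS,
\end{cases}
\end{equation}
where $\xi_i(t)$ is the noise and $\Pi(y)=\min\{1,\max\{0,y\}\}$ is truncation to $[0,1]$. We omit $t$ when speaking of the current state.

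\begin{defn}[\cite{SCH,SCYC}]
Put $d(t)=\max_{i,j}|x_i(t)-x_j(t)|$ and $\overline d=\limsup_{t\to\infty}d(t)$. The system reaches \emph{quasi-consensus} if $\overline d\le\epsilon$. It does so \emph{in finite time} if $d(t)\le\epsilon$ for all large $t$.
\end{defn}

A \emph{clique} is a set of agents who are all neighbors of one another. We use the following immediate consequences of \eqref{HK} without comment. A step with nonnegative noise does not lower the smallest opinion. A group with no edge to the other agents makes its next step as a system of its own. If such a group has no controlled agent, it stays in the interval spanned by its opinions. If it is a clique, all its averages $\tx_i$ equal its mean opinion.

\section{Main Results}\label{results}
Set $\delta_*=\epsilon$ if $|\cS|=1$ and $\delta_*=\epsilon/2$ if $|\cS|>1$.

\begin{thm}[{\cite[Theorem 3.1]{SCYC}}]\label{main}
Let the noises $\xi_i(t)$ be i.i.d.\ copies of a random variable $\xi$ with $E\xi=0$ and $0<E\xi^2<\infty$. Let $x(0)\in[0,1]^n$ and $\epsilon\in(0,1]$ be arbitrary.
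\begin{itemize}
\item[(i)] If $P\{|\xi|\le\delta_*\}=1$, then almost surely (a.s.) the system reaches quasi-consensus in finite time.
\item[(ii)] If $P\{\xi>\delta_*\}>0$ and $P\{\xi<-\delta_*\}>0$, and if $n\ge2$ and $\epsilon<1$, then a.s.\ the system does not reach quasi-consensus.
\end{itemize}
\end{thm}

The conditions $n\ge2$ and $\epsilon<1$ are not printed in \cite{SCYC}. They cannot be dropped, since $d(t)\le\epsilon$ always holds when $n=1$ or $\epsilon=1$. We derive (i) from Theorem \ref{suff} and (ii) from Theorem \ref{nece}. The former also contains the sufficient condition for independent noises in \cite[Theorem 3.2]{SCYC}.

\begin{thm}\label{suff}
Let the noises be independent, with $|\xi_i(t)|\le\delta\le\delta_*$ a.s. Suppose there are $a,p>0$ such that $P\{\xi_i(t)\ge a\}\ge p$ and $P\{\xi_i(t)\le-a\}\ge p$ for all $i,t$. Then, from any initial state, the system a.s.\ reaches quasi-consensus in finite time. Moreover, a.s.\ $\overline d\le\delta$ if $|\cS|=1$ and $\overline d\le2\delta$ if $|\cS|>1$.
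\end{thm}

The proof uses three lemmas, of which the first is the standard reduction to a control problem \cite{Chen,CSDH}. A \emph{move} is a Borel set of values of the noise vector $(\xi_i)_{i\in\cS}$. A \emph{protocol} chooses a move at each step, as a measurable function of the past, and the noise may then take any value in that move. The protocol \emph{forces} a set $D$ of states if there is a constant $L$ such that it reaches $D$ within $L$ steps, whatever these values and the initial state are.

\begin{lem}\label{prob}
Let the noises be independent. If $D$ can be forced by moves that each have probability at least $q>0$ at every time, then a.s.\ $x(t)\in D$ for infinitely many $t$.
\end{lem}
\begin{proof}
Given the history up to any time $t$, the noise obeys the protocol started at $x(t)$ with probability at least $q^L$. Hence the probability of avoiding $D$ throughout $[t,t+kL]$ is at most $(1-q^L)^k$, which tends to $0$ as $k\to\infty$.
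\end{proof}

\begin{lem}\label{lift}
Let $0<\gamma\le\epsilon/n$ and let all opinions be at least $m$. Call an agent \emph{low} if its opinion is less than $m+\gamma$. Suppose that some uncontrolled agent $k$ has a low neighbor, a neighbor that is not low, and no neighbor above $m+\gamma+\epsilon$. Then after two steps with nonnegative noise, all opinions are at least $m+\gamma/n$.
\end{lem}

Note that the first and third conditions on $k$ hold automatically if $k$ is itself low.

\begin{proof}
Suppose first that some agent has its opinion in $W=[m+\gamma,m+\epsilon]$. It is a neighbor of every $i$ with $x_i\le m+\gamma+\epsilon$, and any other $i$ has only neighbors above $m+\gamma$. So $\tx_i\ge m+\gamma/n$ for all $i$, and one step suffices.

Otherwise $k$ has a neighbor above $m+\epsilon$. It also has a low neighbor, and all its neighbors lie in $[m,m+\gamma+\epsilon]$. Therefore
\[
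m+\gamma\le m+\frac{\epsilon}{n}\le\tx_k\le m+\gamma+\epsilon-\frac{\epsilon}{n}\le m+\epsilon .
\]
After one step $k$ lies in $W$, and the first case applies.
\end{proof}

Given $a\in(0,\epsilon]$, define two moves:
\begin{align*}
\text{\emph{up}:}&\quad \xi_i\ge a\quad\text{for all } i\in\cS;\\
\text{\emph{down}:}&\quad -\epsilon\le\xi_i\le-a\ \text{ and }\ |\xi_i-\xi_j|\le\epsilon/2\quad\text{for all } i,j\in\cS.
\end{align*}

\begin{lem}\label{gather}
Up and down moves can force $d\le\epsilon$ without any opinion ever falling below the smallest initial opinion. The number of moves has a bound $L_n$ depending only on $n$ and $a$.
\end{lem}
\begin{proof}
We use induction on $n$, with $L_1=0$. Let $n\ge2$ and $\gamma=a/n$. Suppose that $d>\epsilon$, and let $m<1-\epsilon$ be the smallest opinion. We describe a round of boundedly many moves that keeps all opinions at least $m$, and ends either with $d\le\epsilon$ or with all opinions at least $m+\gamma/n$. Since opinions cannot exceed $1$, at most $\lceil n/\gamma\rceil$ rounds are then needed. Within the round $m$ is fixed, and ``low'' is as in Lemma \ref{lift}.

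\emph{Step 1: move up once.} Now no controlled agent is low. Let $B$ be the set of low agents and $H=\cV\setminus B\supset\cS$. If $B$ is empty, the round is over.

\emph{Step 2: if no edge joins $B$ and $H$, create one.} Until an edge appears, $B$ stays in the interval it spans, so its agents remain low. Apply the induction hypothesis to $H$ to make it a clique. No opinion in $H$ falls below the starting minimum of $H$, so $H$ stays more than $\epsilon$ above $B$.

Now move down until an edge appears. If $c$ is the mean of $H$ before such a move, then $c-\epsilon>\max_{j\in B}x_j\ge m$. The move sends the uncontrolled agents of $H$ to $c$ and the controlled ones into $[c-\epsilon,c-a]$, with no truncation. So $H$ remains a clique lying above $B$, and its mean drops by at least $a/n$. An edge therefore appears within $\lceil n/a\rceil$ moves.

\emph{Step 3: lift.} Let $j\in B$ and $i\in H$ be neighbors. If $i$ is not low, two up moves finish the round, by Lemma \ref{lift} with $k=j$.

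If $i$ is low, then it has just been sent there by a down move of Step 2. For that move we have $m+\epsilon<c\le x_i+\epsilon<m+\gamma+\epsilon$, and no opinion now exceeds $c$. If $H$ contains an uncontrolled agent $k$, then $x_k=c$, so $k$ is not low and is a neighbor of $i$. Again two up moves finish the round, by Lemma \ref{lift}. Otherwise $H=\cS$, so all of $H$ is within $\epsilon/2$ of $x_i$. All opinions then lie in $[m,m+\gamma+\epsilon/2]$, and $d\le\epsilon$ already.

Thus we may take $L_n=\lceil n^2/a\rceil\,(L_{n-1}+\lceil n/a\rceil+3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
The hypotheses give $a\le\delta\le\delta_*$, so a noise vector with all entries in $[-\delta,-a]$ is a down move. Hence each of the two moves has probability at least $p^{|\cS|}$. By Lemmas \ref{prob} and \ref{gather}, a.s.\ $d(t)\le\epsilon$ for some $t$. Whenever $d(t)\le\epsilon$, all the $\tx_i(t)$ coincide. Since $\Pi$ does not increase distances, $d(t+1)\le\delta$ if $|\cS|=1$ and $d(t+1)\le2\delta$ if $|\cS|>1$. In each case the bound is at most $\epsilon$, so it holds at all later times.
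\end{proof}

We turn to the converse, which needs no moment assumption.

\begin{thm}\label{nece}
Let $n\ge2$ and $\epsilon<1$. Let the noises be i.i.d.\ copies of $\xi$, where $P\{\xi>\delta_*\}>0$ and $P\{\xi<-\delta_*\}>0$. Then there is a constant $r>\epsilon$ such that $\overline d\ge r$ a.s., from any initial state.
\end{thm}
\begin{proof}
By Lemma \ref{prob}, it suffices to force $d\ge r=\epsilon+\eta$, for some $\eta>0$, with a finite family of moves of positive probability.

\medskip
\emph{Case $\cS=\{s\}$.} Choose $u\in(\epsilon,1)$ such that the pushes $\xi\ge u$ (up) and $\xi\le-u$ (down) have positive probability. Choose $\eta$ with $n\eta\le\min\{\epsilon,u-\epsilon\}$, and with $r\le1/2$ if $\epsilon<1/2$.

As long as the smallest opinion $m$ is at most $1-\eta$, push up. Then $s$ is not low in the sense of Lemma \ref{lift} with $\gamma=\eta$. If no agent is low, or a low agent has a neighbor that is not low, two more pushes up bring all opinions to at least $m+\eta/n$, and we repeat. After boundedly many steps, either all opinions exceed $1-\eta$, or the low agents form a nonempty uncontrolled clique $B$ with no edge to $H=\cV\setminus B$.

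In the first situation, push down. Then $x_s\le1-u$, while the other agents stay above $1-\eta$. So $d\ge u-\eta\ge r$.

In the second, push up once more. Now $B$ sits at a single point $b$, the group $H$ lies above $b+\epsilon$, and $x_s\ge\min\{1,b+u\}$. So $d\ge r$ unless $1-r<b<1-\epsilon$, in which case $H$ lies above $1-\eta$ and we push down. If $H\ne\{s\}$, this gives $d\ge r$ as before. If $H=\{s\}$, we have $n-1$ agents at $b$ and $x_s\le1-u<b$, and one more push suffices:
\begin{itemize}
\item If $x_s\ge b-\epsilon$, then $\cV$ is a clique with mean $c\le1-\epsilon-(u-\epsilon)/n\le1-r$. Pushing up gives $d\ge\min\{u,1-c\}\ge r$.
\item If $x_s<b-\epsilon$, then $\epsilon<b<1-\epsilon$, so $\epsilon<1/2$ and $b>1-r\ge r$. Pushing down gives $d\ge\min\{u,b\}\ge r$.
\end{itemize}

\emph{Case $|\cS|>1$.} Truncating $\xi$ to $[-1,1]$ changes neither the dynamics nor the hypotheses. Let $\bar u$ and $-\bar v$ then be the largest and smallest points of its support. By the symmetry $x\mapsto1-x$, $\xi\mapsto-\xi$, we may assume $\epsilon/2<\bar v\le\bar u\le1$. Put $u=\bar u-\eta$ and $v=\bar v-\eta$, with $\eta\le\epsilon/2$ so small that
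\[
r+\eta\le\min\{1,2v\},\qquad u\ge r\ \text{ if }\ \bar u>\epsilon,\qquad v\ge r\ \text{ if }\ \bar v>\epsilon .
\]
Our moves push each controlled agent either up ($\xi_i\in[u,\bar u]$) or down ($\xi_i\in[-\bar v,-v]$). Take distinct $i,j\in\cS$ and a number $c$ with $\tx_j\le c\le\tx_i$. Pushing $i$ up and $j$ down gives
\[
d\ge\min\{1,c+u\}-\max\{0,c-v\}=\min\{1,\ u+v,\ c+u,\ 1-c+v\}.
\]
So it suffices to arrange that
\begin{equation}\label{room}
c+u\ge r\qquad\text{and}\qquad 1-c+v\ge r .
\end{equation}
This is automatic if $\bar v>\epsilon$. If $\bar v\le\epsilon$, use Lemma \ref{gather} with $a=v$ to make $\cV$ a clique, and let $c$ denote its current mean.

While $c+u<r$, push all of $\cS$ up. Here $\bar u\le\epsilon$ and $c+\bar u<1$, so $\cV$ remains a clique and $c$ grows by at least $u/n$. This secures the first inequality in \eqref{room} in boundedly many steps.

Next write $e=1-c$. While $e+v<r$, push all of $\cS$ up and then all of $\cS$ down. Here $e<v-\eta$ and $e+\bar v<1$. So the first push puts $\cS$ at $1$, the second involves no truncation, and $\cV$ remains a clique after each. Together they replace $e$ by $(1-\sigma)e+\sigma w$, where $\sigma=|\cS|/n$ and $w\in[v,\bar v]$. Thus $e$ grows by at least $\eta/n$, which secures the second inequality in boundedly many steps. The first is preserved, because the new $e$ is at most $\bar v$, and so $c+u\ge1-\bar v+u\ge1-\eta\ge r$.
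\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $E\xi=0$ and $E\xi^2>0$, there is $a>0$ with $P\{\xi\ge a\}>0$ and $P\{\xi\le-a\}>0$. So (i) follows from Theorem \ref{suff} with $\delta=\delta_*$. Part (ii) follows from Theorem \ref{nece}.
\end{proof}

\section{Numerical Examples}\label{examples}
The following exact computations illustrate the proofs and are not used in them.

The first shows why we confine the opinions on one side only. Take $\epsilon=0.3$, $x=(0.3,0.5,0.7)$, $\cS=\{2\}$ and noise $\pm0.3$. Agent 2 moves to $0.8$ or to $0.2$. At the critical strength, therefore, no protocol can keep the opinions in their initial range, as the induction in \cite{SCYC} requires.

The second follows a round of Lemma \ref{gather}. Take $\epsilon=a=0.9$, $\cS=\{3\}$, noise $\pm0.9$ and $x=(0,1,1)$, so that $m=0$ and $\gamma=0.3$. The round is
\[
(0,1,1)\xrightarrow{\text{up}}(0,1,1)\xrightarrow{\text{down}}(0,1,0.1)
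\xrightarrow{\text{up}}(0.05,0.55,1)\xrightarrow{\text{up}}(0.3,\tfrac{8}{15},1).
\]
Agent 3 is low at the moment of contact. It draws agent 2 into $W=[0.3,0.9]$, and agent 2 then lifts the minimum.

The third concerns the converse. Take $|\cS|>1$, noise $\pm0.6\epsilon$ and $x(0)=(0,\dots,0)$. Truncation gives $d(1)\le0.6\epsilon$ for every outcome. So supercritical noise need not be able to separate the agents in a single step.

\section{Discussion and Conclusions}\label{conclusions}
Quasi-consensus under partial noise control follows from one averaging estimate (Lemma \ref{lift}) and one induction (Lemma \ref{gather}). The saving comes from the first up move of each round. It puts all controlled agents in the upper group, so the induction is applied to that group alone, and any contact with the lower group yields progress.

Our proof of the converse is longer than the one in \cite[Theorem 3.8]{SCYC}. That argument uses a one-step separation bound, which fails near the boundary by the third example. It also needs two controlled agents, and it aims at $d(t)>\epsilon$ infinitely often, which is weaker than $\overline d>\epsilon$. The boundary is dealt with in \cite{SCH}, for $\cS=\cV$ and $\epsilon\le1/3$, by the law of the iterated logarithm. Theorem \ref{nece} gives $\overline d>\epsilon$ by elementary means for all $n\ge2$, all nonempty $\cS$ and all $\epsilon<1$. Like Theorem \ref{main}, it concerns i.i.d.\ noise. We make no claim about the converse for noises that are not identically distributed.

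\end{document}
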